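\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.0cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{The Price of a Switching Budget in the Control of a Diffusion with Two Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A diffusion is steered by switching between two pairs of constant drift and diffusion coefficients, in order to maximize the probability of ending above a given level at a fixed time. The two diffusion coefficients are positive and distinct. The known optimal control switches infinitely often once the state meets a certain line. We prove that every control with at most $N$ switches on each path loses at least $(1-o(1))W/N^2$ in success probability, and we construct a rule that attains this bound. The drifts are arbitrary, the constant $W$ is determined by a nonlinear integral equation, and the relative error is $O(N^{-1}\log N)$ uniformly in the initial state. For equal drifts we solve the problem exactly for every $N$. If, in addition, the state starts on the switching line, the minimal loss is asymptotically $27$ times the minimal loss when only the expected number of switches is limited to $N$.

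\section{Introduction}

This paper concerns the control problem of McNamara \cite{McN}, recently studied by Chen, Wu and Zhou \cite{CWZ}. Two pairs $(\mu_1,\sigma_1)$ and $(\mu_2,\sigma_2)$ with $\sigma_1>\sigma_2>0$ are given. At each time the controller selects a mode $I_t\in\{1,2\}$, the state follows
\begin{equation}\label{state}
\dd X_t=\mu_{I_t}\dd t+\sigma_{I_t}\dd B_t,\qquad X_0=x,
\end{equation}
and the reward is $\bP(X_T\ge a)$. In foraging theory the modes are two kinds of prey, $X$ is the energy reserve, and the reward is the chance of survival; see Houston and McNamara \cite{HM}. It is optimal to use mode $1$ below a certain straight line in the $(t,x)$-plane and mode $2$ above it. In \cite{CWZ} the transition density of the resulting process is found, and the value $V(x)$ is written as an integral of that density.

This value depends on unlimited switching. Once the optimal state process meets the line, it crosses it infinitely often. Let $V_N(x)$ be the best reward among controls that switch at most $N$ times on each path. Our aim is to determine how close $V_N(x)$ comes to $V(x)$.

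Recent work has enlarged the model in other directions. Ji et al. \cite{JLZ} computed potential measures for diffusions with several thresholds, and Miao \cite{Miao} studied optimal threshold policies for finite action sets. Limits on switching are more often imposed through a cost per switch. Dalang and Vinckenbosch \cite{DV} solved two exit time problems for a two-valued drift with such a cost. Dixit \cite{Dixit} found, in an investment model, that a small cost creates an inaction band whose width is of the order of its cube root. For general control problems with Lipschitz data, Barles and Jakobsen \cite{BJ} bounded the loss of value by a multiple of the cube root of the cost. Values with at most $N$ switches appear as iterated optimal stopping problems in Carmona and Ludkovski \cite{CL} and Djehiche et al. \cite{DHP}, where they approximate problems with positive switching costs.

By a formal Lagrange argument, the cube-root law of \cite{Dixit} suggests a loss of order $N^{-2}$ when the \emph{expected} number of switches is $N$. This does not answer our question. A bound on each path forces the controller to keep switches in reserve for a random future need. Moreover, the reward is discontinuous, so mistakes near the line become arbitrarily expensive per unit time as $t\uparrow T$. To our knowledge no rate for $V-V_N$ has been obtained before.

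We prove that, for arbitrary drifts, all $x\in\bR$ and all $N\ge2$,
\begin{equation}\label{main}
\frac{W}{(N+C\log N)^2}\le V(x)-V_N(x)\le \frac{W}{N^2}\Big(1+\frac{C\log N}{N}\Big).
\end{equation}
Here $W>0$ depends on $x$, while $C$ depends only on the coefficients and $T$. For $x$ on the switching line,
\[
W=\frac{9\pi}{4}\,\frac{\sigma_1\sigma_2(\sigma_1-\sigma_2)}{(\sigma_1+\sigma_2)^3}\,
\exp\Big(-\frac{(\mu_1-\mu_2)^2T}{2(\sigma_1-\sigma_2)^2}\Big)\,
F\Big(\frac{\mu_1-\mu_2}{\sigma_1+\sigma_2}\sqrt T\Big),
\]
where $F$ solves the parameter-free equation \eqref{Feq} and $F(0)=1$. The upper bound is achieved by a simple rule. With $n$ switches left, it waits until the state is on the wrong side of the line by a prescribed distance of order $\sqrt{T-t}/n$.

For $\mu_1=\mu_2$ we also find $V_N$ and an optimal control for every $N$. If the state then starts on the line, the loss is asymptotically $27$ times the loss under a budget in expectation. The fraction of the budget that this optimal control spends converges in law to a Beta$(1,3)$ variable, which has mean $1/4$.

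The proof starts from an identity that expresses the loss of any control through a first passage density. We then construct subsolutions and supersolutions indexed by the number of switches left. Correcting a test function by a polynomial in a thin band is a familiar device in small-cost asymptotics; see, for example, Altarovici et al. \cite{AMS}. Here there is no given cost. The price of a switch is proportional to the unknown loss itself, and this produces the nonlinear equation.

Section 2 sets up the problem and proves the loss identity. Section 3 constructs $W$ and the test functions. The lower and upper bounds are proved in Section 4. Section 5 solves the case of equal drifts, and Section 6 gives examples. Section 7 states the conclusions in the original variables.

\section{Preliminaries}

Let $B$ be a Brownian motion with respect to a filtration $(\cF_t)$ satisfying the usual conditions. A control is a progressively measurable process $I=(I_t)_{0\le t<T}$ with values in $\{1,2\}$. For a right-continuous control, $\nu(I)$ denotes its number of discontinuities in $(0,T)$. Let $\cU_N$ be the set of right-continuous controls with $\nu(I)\le N$ almost surely. The choice of $I_0$ is free.

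Constants denoted by $C$, and those implied by $O(\cdot)$, depend only on $\mu_1,\mu_2,\sigma_1,\sigma_2,T$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put
\begin{equation}\label{par}
\Sigma:=\sigma_1+\sigma_2,\quad \beta:=\frac{\sigma_1-\sigma_2}{\Sigma},\quad
\theta:=\frac{\mu_1-\mu_2}{\sigma_1-\sigma_2},\quad \lambda:=\beta\theta,\quad
\alpha:=\frac{\mu_1\sigma_2-\mu_2\sigma_1}{\sigma_1-\sigma_2}.
\end{equation}
As in Section 6 of \cite{CWZ}, let $Y_t:=X_t-a-\alpha(T-t)$. Since $\mu_i+\alpha=\theta\sigma_i$, we have
\begin{equation}\label{Y}
\dd Y_t=\sigma_{I_t}(\theta\,\dd t+\dd B_t),\qquad Y_0=y:=x-a-\alpha T,
\end{equation}
and the reward is $\bP(Y_T\ge0)$. The variable $\tau\in(0,T]$ denotes the time remaining. Set
\[
\cA_i:=\frac{\sigma_i^2}{2}\partial_y^2+\theta\sigma_i\partial_y-\partial_\tau,\qquad
d_1(y):=\max(y,0),\qquad d_2(y):=\max(-y,0).
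\]
Thus $d_i(y)$ measures how far $y$ lies on the wrong side for mode $i$.

\begin{lemma}\label{noatom}
For every control, $\bP(Y_T=0)=0$.
\end{lemma}
\begin{proof}
For small $\tau=T-t$, the It\^o isometry and the Burkholder--Davis--Gundy inequality give
\[
\bE[Y_T^2\mid\cF_t]\ge C^{-1}(Y_t^2+\tau),\qquad \bE[Y_T^4\mid\cF_t]\le C(Y_t^2+\tau)^2.
\]
By the Cauchy--Schwarz inequality, $\bP(Y_T\ne0\mid\cF_t)\ge C^{-3}$. Since $Y$ is continuous, the left side converges almost surely to $\one_{\{Y_T\neq0\}}$ as $t\uparrow T$.
\end{proof}

Write $\sigma(y):=\sigma_1\one_{\{y\le0\}}+\sigma_2\one_{\{y>0\}}$ and $z:=y/\sigma(y)$. Define
\[
g(\tau,y):=\frac{1}{\sqrt{2\pi\tau}}e^{-(z+\theta\tau)^2/(2\tau)},\qquad
h(\tau,y):=\frac{|z|}{\tau}g(\tau,y),\qquad
h_0(\tau,b):=\frac{b\,e^{-b^2/(2\tau)}}{\sqrt{2\pi\tau^3}}.
\]
For $y\ne0$, $h(\cdot,y)$ is the density of the first zero of $z+\theta t+B_t$; see Section 3.5.C of \cite{KS}. Let $*$ denote convolution in time. The strong Markov property gives
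\begin{equation}\label{conv}
h(\cdot,y)*g(\cdot,0)=g(\cdot,y),\qquad h_0(\cdot,b)*h_0(\cdot,b')=h_0(\cdot,b+b')
\end{equation}
for $y\ne0$ and $b,b'>0$. We also need the functions
\[
m(\tau,y):=e^{-\theta z-\theta^2\tau/2}\int_0^\infty e^{-\lambda b}h_0(\tau,|z|+b)\,\dd b,\qquad
G(x):=\int_0^\infty be^{-b^2/2-xb}\,\dd b.
\]
Because $h_0$ solves the heat equation,
\begin{equation}\label{mpde}
\cA_1m=0\ \text{ for }y<0,\qquad \cA_2m=0\ \text{ for }y>0.
\end{equation}
Integration by parts gives $\sigma(y)m_y=-\theta m+\sgn(y)(\lambda m-h)$ for $y\neq0$. Since $1+\beta=2\sigma_1/\Sigma$ and $1-\beta=2\sigma_2/\Sigma$, this reads
\begin{equation}\label{my}
m_y=-\frac{2\theta}{\Sigma}m-\sgn(y)\frac{h}{\sigma(y)}.
\end{equation}
As $h(\tau,0)=0$, the function $m$ is $C^1$ in $y$ on all of $\bR$. By \eqref{conv} and a change of variable,
\begin{equation}\label{m0}
m(\cdot,y)=h(\cdot,y)*m(\cdot,0)\ \ (y\ne0),\qquad m(\tau,0)=g(\tau,0)\,G(\lambda\sqrt\tau).
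\end{equation}

Finally, put
\[
v(\tau,y):=\frac2\Sigma\int_{-\infty}^ym(\tau,y')\,\dd y',\qquad
\rho:=(\sigma_1-\sigma_2)\frac{h}{\sigma(y)},\qquad \rho_i:=\rho\,\one_{\{d_i(y)>0\}}.
\]
The unconstrained optimal control and its value are known from \cite{McN,CWZ}. The next result recovers them in a form that also measures the loss of every other control.

\begin{proposition}\label{loss}
We have $0<v<1$ and $\cA_iv=-\rho_i$. For every control $I$,
\begin{equation}\label{R}
v(T,y)-\bP(Y_T\ge0)=R(I):=\bE\int_0^T\rho_{I_t}(T-t,Y_t)\,\dd t.
\end{equation}
In particular $V(x)=v(T,y)$. Moreover, for every stopping time $S\le T$,
\begin{equation}\label{R1}
\bE\Big[\int_S^T\rho_{I_t}(T-t,Y_t)\,\dd t\ \Big|\ \cF_S\Big]\le1.
\end{equation}
\end{proposition}
\begin{proof}
The function $v$ is $C^{1,2}$ for $\tau>0$. By \eqref{my},
\begin{equation}\label{diff}
(\cA_1-\cA_2)v=(\sigma_1-\sigma_2)\Big(m_y+\frac{2\theta}{\Sigma}m\Big)=-\sgn(y)\rho,
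\end{equation}
which vanishes at $y=0$. Integrating \eqref{mpde} from $-\infty$ gives $\cA_1v=0$ for $y\le0$. Hence $\cA_2v(\tau,0)=0$, and integrating \eqref{mpde} from $0$ gives $\cA_2v=0$ for $y\ge0$. With \eqref{diff} this proves $\cA_iv=-\rho_i$.

Letting $y\to\infty$ in $\cA_2v=0$ shows that $v(\tau,\infty)$ does not depend on $\tau$. As $\tau\downarrow0$, the function $\sqrt\tau\,m(\tau,\sqrt\tau y)$ tends to $\phi(z)$ and is bounded by $Ce^{-z^2/4}$. Since $\int_\bR\phi(z)\,\dd y=\Sigma/2$, we get $v(\tau,\infty)=1$. We also get $v(\tau,y)\to\one_{\{y>0\}}$ uniformly outside each neighbourhood of $0$.

By It\^o's formula, $v(T-t,Y_t)+\int_0^t\rho_{I_s}(T-s,Y_s)\,\dd s$ is a martingale on $[0,T)$. Letting $t\uparrow T$ and using Lemma \ref{noatom} gives \eqref{R}. Optional stopping and $0<v<1$ give \eqref{R1}. The equation $\dd Y_t=\sigma(Y_t)(\theta\,\dd t+\dd B_t)$ has a strong solution by Le Gall \cite{LeGall}, and the corresponding control has $R(I)=0$.
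\end{proof}

\section{The leading constant and the test functions}

We begin with the equation that determines the leading constant. It becomes a contraction after taking logarithms, as in Thompson \cite{Thompson}.

\begin{lemma}\label{Flem}
There is a unique continuous function $F:\bR\to(0,\infty)$ such that
\begin{equation}\label{Feq}
F(x)=\frac2\pi\int_0^{\pi/2}G(x\cos\varphi)\,F(x\sin\varphi)^{2/3}\,\dd\varphi.
\end{equation}
It is continuously differentiable, and $F(0)=1$.
\end{lemma}
\begin{proof}
Fix $M>0$. On $C[-M,M]$ consider the map
\[
\ell\mapsto\log\Big(\frac2\pi\int_0^{\pi/2}e^{\chi(\cdot,\varphi)}\dd\varphi\Big),\qquad
\chi(x,\varphi):=\log G(x\cos\varphi)+\tfrac23\ell(x\sin\varphi).
\]
It contracts the supremum norm by the factor $2/3$. This gives existence and uniqueness of $\log F$ on each $[-M,M]$, and hence on $\bR$.

Let $\ell_j$ be the iterates starting from $0$. Under the probability measure proportional to $e^{\chi}\dd\varphi$, the derivative $\ell_{j+1}'$ is the mean of $\chi_x$. The second derivative $\ell_{j+1}''$ is the mean of $\chi_{xx}$ plus the variance of $\chi_x$. Thus $\|\ell_{j+1}'\|_\infty\le C_M+\frac23\|\ell_j'\|_\infty$, so the first derivatives are bounded. It follows that $\|\ell_{j+1}''\|_\infty\le C_M'+\frac23\|\ell_j''\|_\infty$, so the second derivatives are bounded too. By the Arzel\`a--Ascoli theorem the limit is $C^1$. Finally, $G(0)=1$ gives $F(0)=1$.
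\end{proof}

Define
\begin{equation}\label{w}
\kappa:=\frac{9\pi}{4}\frac{\sigma_1\sigma_2(\sigma_1-\sigma_2)}{\Sigma^3},\qquad
w(\tau):=\kappa e^{-\theta^2\tau/2}F(\lambda\sqrt\tau),\qquad
k(\tau):=\frac{\sigma_1-\sigma_2}{\sigma_1^2\sigma_2^2}\,\frac{e^{-\theta^2\tau/2}}{\sqrt{2\pi\tau^3}}.
\end{equation}
In the rest of this section $\eta$ is either $w$ or the constant function $1$. The first choice is used for a budget on each path, and the second for a budget in expectation. Put
\begin{align}
\gamma_\eta(\tau)&:=\Big(\frac{3\eta(\tau)}{k(\tau)}\Big)^{1/3}
=\frac{3\sigma_1\sigma_2}{\Sigma}\sqrt{\frac{\pi\tau}{2}}\,\Big(\frac{\eta(\tau)e^{\theta^2\tau/2}}{\kappa}\Big)^{1/3},\label{gamma}\\
U^\eta(\tau,y)&:=\frac{3\sigma_1\sigma_2}{\Sigma}\int_0^\tau m(\tau-s,y)\,\frac{\eta(s)}{\gamma_\eta(s)}\,\dd s,\label{U}
\end{align}
and write $W:=U^w$ and $\overline W:=U^1$. Since $\eta$ is a positive $C^1$ function of $\sqrt\tau\in[0,\sqrt T]$,
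\begin{equation}\label{gbound}
C^{-1}\le\eta\le C,\qquad C^{-1}\sqrt\tau\le\gamma_\eta\le C\sqrt\tau,\qquad |\gamma_\eta'|\le C\gamma_\eta/\tau.
\end{equation}

\begin{lemma}\label{Ulem}
We have $W(\tau,0)=w(\tau)$. The function $U=U^\eta$ is positive and continuous on $(0,T]\times\bR$, and
\begin{equation}\label{Uconv}
U(\cdot,y)=h(\cdot,y)*U(\cdot,0),\qquad y\ne0.
\end{equation}
It satisfies $\cA_1U=0$ for $y<0$ and $\cA_2U=0$ for $y>0$. The derivative $U_\tau$ is continuous, and $U_y,U_{yy}$ extend continuously to $y=0$ from each side. Moreover,
\begin{gather}
U_y(\tau,0+)-U_y(\tau,0-)=-3\eta(\tau)/\gamma_\eta(\tau),\label{kink}\\
U\le C\sqrt\tau\,g,\qquad |U_y|\le Cg,\qquad |U_\tau|+|U_{yy}|\le C(g+h).\label{Ubound}
\end{gather}
\end{lemma}
\begin{proof}
Let $f:=U(\cdot,0)$. By \eqref{m0}, \eqref{gamma} and the substitution $s=\tau\sin^2\varphi$,
\begin{equation}\label{U0}
f(\tau)=\frac{2\kappa^{1/3}}{\pi}\int_0^{\pi/2}G(\lambda\sqrt\tau\cos\varphi)\,
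e^{-\theta^2\tau(\frac12\cos^2\varphi+\frac16\sin^2\varphi)}\,\eta(\tau\sin^2\varphi)^{2/3}\,\dd\varphi.
\end{equation}
For $\eta=w$ this equals $w(\tau)$, by \eqref{Feq}. In both cases $f$ is a positive $C^1$ function of $\sqrt\tau\in[0,\sqrt T]$, so $|f'(s)|\le Cs^{-1/2}$. Formula \eqref{Uconv} follows from \eqref{m0}.

For $y\ne0$, the function $m(t,y)$ and all its derivatives vanish as $t\downarrow0$. Differentiating \eqref{U} and using \eqref{mpde} therefore gives the two differential equations. From \eqref{Uconv} and \eqref{my} we obtain, for $y\neq0$,
\begin{equation}\label{Uder}
U_\tau=f(0)h+h*f',\qquad
U_y=-\frac{2\theta}{\Sigma}U-\sgn(y)\frac{3\sigma_1\sigma_2}{\Sigma\,\sigma(y)}\;h*\frac{\eta}{\gamma_\eta}.
\end{equation}

As $y\to0$, the measures $h(t,y)\dd t$ tend to the unit mass at $0$, and $h(t,y)\to0$ uniformly for $t$ away from $0$. Hence $h(\cdot,y)*\psi\to\psi$ locally uniformly on $(0,T]$ for each of $\psi=f,\ f',\ \eta/\gamma_\eta$. This proves the continuity statements for $U,U_\tau,U_y$. It also proves \eqref{kink}, because $\sigma_1^{-1}+\sigma_2^{-1}=\Sigma/(\sigma_1\sigma_2)$.

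If $|\psi(s)|\le As^{-1/2}$ on $(0,\tau]$, then \eqref{conv} gives $|(h*\psi)(\tau,y)|\le CAg(\tau,y)$. We apply this to $f$ with $A=C\sqrt\tau$, and to $f'$ and $\eta/\gamma_\eta$ with $A=C$. The bounds on $U,U_y,U_\tau$ follow. On each side of $y=0$, $U_{yy}$ is a linear combination of $U_\tau$ and $U_y$, which gives the remaining assertions.
\end{proof}

Let $H:=W$ if $\eta=w$, and $H:=1$ if $\eta=1$. In both cases $H$ is bounded, $H(\tau,0)=\eta(\tau)$, and the derivatives of $H$ obey the bounds in \eqref{Ubound}. For parameters $\varepsilon,c,K$, define
\begin{equation}\label{Psi}
\Psi^i(\tau,y):=c\,U^\eta(\tau,y)+H(\tau,y)\,Q\Big(\frac{d_i(y)}{\varepsilon\gamma_\eta(\tau)}\Big),\qquad
Q(u):=3\varepsilon c\,u-K\varepsilon^2c\,u^2-\varepsilon^3u^3.
\end{equation}

\begin{lemma}\label{band}
The function $\Psi^i$ is $C^1$ on $(0,T]\times\bR$. There is a constant $K_0\ge1$ with the following property. If $0<\varepsilon\le1/K_0$ and $c\ge\varepsilon^2/2$, then on the set $\{y\ne0,\ d_i(y)<\varepsilon\gamma_\eta(\tau)\}$,
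\[
\cA_i\Psi^i+\rho_i\le0\ \text{ when }K=K_0,\qquad \cA_i\Psi^i+\rho_i\ge0\ \text{ when }K=-K_0.
\]
\end{lemma}
\begin{proof}
Write $U=U^\eta$ and $\gamma=\gamma_\eta$. By \eqref{kink}, the jump of $\Psi^i_y$ at $y=0$ is
$-3c\eta/\gamma+\eta Q'(0)/(\varepsilon\gamma)=0$. Hence $\Psi^i$ is $C^1$. Where $y\ne0$ and $d_i(y)=0$, we have $\cA_i\Psi^i=\rho_i=0$.

It remains to treat the band $0<u<1$, where $u:=d_i(y)/(\varepsilon\gamma)$. Suppose only that $\varepsilon\le1$, $|K|\varepsilon\le1$ and $c\ge\varepsilon^2/2$. The constants below do not depend on $\varepsilon$, $c$ or $K$. On $[0,1]$ we have $|Q|+|Q'|+|Q''|\le C\varepsilon c$. By \eqref{gbound}, the function $P(\tau,y):=Q(u)$ satisfies
\[
|P|+\tau|P_\tau|\le C\varepsilon c,\qquad |P_y|\le\frac{Cc}{\sqrt\tau},\qquad
P_{yy}=-\frac{2(Kc+3\varepsilon u)}{\gamma^2}=O\Big(\frac{c}{\varepsilon\tau}\Big).
\]
In the band $|y|\le C\varepsilon\sqrt\tau$, so \eqref{Ubound} gives
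\[
|\cA_iU|+|\cA_iH|\le C/\tau,\qquad |H_y|\le C/\sqrt\tau,\qquad |H-\eta|\le C\varepsilon.
\]
Therefore
\begin{equation}\label{b1}
\cA_i\Psi^i=c\,\cA_iU+P\cA_iH+\sigma_i^2H_yP_y+H\cA_iP
=-\frac{\sigma_i^2\eta}{\gamma^2}(Kc+3\varepsilon u)+O\Big(\frac c\tau\Big).
\end{equation}
Where $d_i(y)>0$ we have $\sigma_i\sigma(y)=\sigma_1\sigma_2$. Using also $k\gamma^3=3\eta$, we get
\begin{equation}\label{b2}
\rho=\sigma_i^2k\,|y|\,e^{-\theta z-z^2/(2\tau)}=\frac{3\sigma_i^2\eta}{\gamma^2}\,\varepsilon u+O\Big(\frac{\varepsilon^2}{\tau}\Big).
\end{equation}
The sum of \eqref{b1} and \eqref{b2} is $-Kc\,\sigma_i^2\eta/\gamma^2+O(c/\tau)$. Since $\eta/\gamma^2\ge1/(C\tau)$, the first term decides the sign when $|K|=K_0$ is large enough.
\end{proof}

An arbitrary control may stay in the wrong mode beyond the band. For the lower bound we therefore need a test function that works on the whole line.

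\begin{lemma}\label{sub}
There is a constant $\varepsilon_0\in(0,1/K_0]$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. In \eqref{Psi} take
\[
K=-K_0,\qquad c=c(\varepsilon):=\frac{\varepsilon^2}{1+2K_0\varepsilon/3},
\]
and replace $Q(u)$ by $Q(\min(u,1))$. Then $\Psi^i$ is $C^1$, and $\cA_i\Psi^i+\rho_i\ge0$ off the curves $y=0$ and $d_i(y)=\varepsilon\gamma_\eta(\tau)$. Moreover, with $q(\varepsilon):=Q(1)$,
\begin{equation}\label{sandwich}
c(\varepsilon)U^\eta\le\Psi^i\le c(\varepsilon)U^\eta+q(\varepsilon)H,\qquad
\tfrac12\varepsilon^3\le q(\varepsilon)=2\varepsilon^3+O(\varepsilon^4).
\end{equation}
\end{lemma}
\begin{proof}
We have $c\ge\varepsilon^2/2$ and $Q'(1)=0$, so $\Psi^i$ is $C^1$. The function $Q'$ is concave and $Q'(0)>0$, so $Q$ increases on $[0,1]$. Together with $Q(1)=3\varepsilon c+K_0\varepsilon^2c-\varepsilon^3$, this gives \eqref{sandwich}.

By Lemma \ref{band}, the differential inequality needs checking only where $d_i(y)>\varepsilon\gamma_\eta(\tau)$. There $g=\tau h/|z|\le Ch/\varepsilon$, and hence
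\[
|\cA_i\Psi^i|=|c\,\cA_iU^\eta+q\,\cA_iH|\le C\varepsilon^2(g+h)\le C\varepsilon\rho.
\]
This is at most $\rho$ if $\varepsilon_0$ is small enough.
\end{proof}

\section{The loss under a switching budget}

All the proofs below use the same form of It\^o's formula. Let $I$ have finitely many switches. Between switches we use a test function $\Psi^{I_t}$, whose parameters may change at each switch. Write $\Psi_t$ for its value at $(T-t,Y_t)$. Then, for $t<T$,
\begin{equation}\label{ito}
\Psi_t+\int_0^t\rho_{I_s}\dd s=\Psi_0+\int_0^t\big(\cA_{I_s}\Psi^{I_s}+\rho_{I_s}\big)\dd s+\sum_{0<s\le t}(\Psi_s-\Psi_{s-})+\int_0^t\sigma_{I_s}\Psi^{I_s}_y\dd B_s,
\end{equation}
where the integrands are evaluated at $(T-s,Y_s)$.

Indeed, our test functions are $C^1$. Their second space derivatives are locally bounded, and continuous off at most two $C^1$ curves. By the occupation time formula, $Y$ spends no time on such a curve, so \eqref{ito} follows by mollification. In each application the integrand $\Psi_y^{I_s}$ is bounded on $[0,t]$, so the stochastic integral is a martingale on $[0,T)$. We also note that, by \eqref{Ubound} and Lemma \ref{noatom},
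\begin{equation}\label{term}
U^\eta(T-t,Y_t)\to0\quad\text{boundedly and almost surely as }t\uparrow T.
\end{equation}

\begin{theorem}\label{lower}
For all $y\in\bR$, $N\ge0$ and $I\in\cU_N$,
\[
R(I)\ge\frac{W(T,y)}{\big(N+C\log(N+2)\big)^2}.
\]
\end{theorem}
\begin{proof}
Take $\eta=w$, so that $U^\eta=H=W$. Starting from the constant $\varepsilon_0$ of Lemma \ref{sub}, use the intermediate value theorem to choose $\varepsilon_n\in(0,\varepsilon_{n-1})$ with
\[
c(\varepsilon_n)+q(\varepsilon_n)=c(\varepsilon_{n-1}),\qquad n\ge1.
\]
Put $c_n:=c(\varepsilon_n)$, and let $\Psi^i_n$ be the function of Lemma \ref{sub} with $\varepsilon=\varepsilon_n$. We use $\Psi^{I_t}_n$ when $N-n$ switches have been made. By \eqref{sandwich},
\[
\Psi_n^i\le c_{n-1}W\le\Psi_{n-1}^j\qquad\text{for all }i,j\in\{1,2\}.
\]
Thus the jumps in \eqref{ito} are nonnegative. So is the time integral on its right side. Taking expectations and letting $t\uparrow T$, we obtain from \eqref{term} that
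\[
R(I)\ge\bE\Psi_0\ge c_NW(T,y).
\]

It remains to estimate $c_N$. The series $\sum_nq(\varepsilon_n)$ converges, so $\varepsilon_n\to0$. By \eqref{sandwich},
$c_{n-1}=c_n\big(1+2c_n^{1/2}+O(c_n)\big)$, and hence
\[
c_n^{-1/2}-c_{n-1}^{-1/2}=1+O(c_n^{1/2}).
\]
Summing gives first $c_n^{-1/2}\sim n$, and then $c_n^{-1/2}=n+O(\log(n+2))$.
\end{proof}

We now define a control $I^N\in\cU_N$ that attains this bound asymptotically. It starts in a mode $i$ with $d_i(y)=0$; either mode may be used if $y=0$. When it is in mode $i$ with $n\ge1$ switches left, it switches at the first time $t<T$ at which
\begin{equation}\label{rule}
d_i(Y_t)=\frac{\gamma_w(T-t)}{n}.
\end{equation}
After $N$ switches it keeps its mode.

\begin{theorem}\label{upper}
For all $y\in\bR$ and $N\ge2$,
\[
R(I^N)\le\frac{W(T,y)}{N^2}\Big(1+\frac{C\log N}{N}\Big).
\]
\end{theorem}
\begin{proof}
We first give a rough bound. Let $w_*:=\min_{[0,T]}w>0$, and let $S$ be $0$ or a switching time of $I^N$. After $S$, no loss is incurred until $Y$ reaches $0$. The conditional probability that this happens before $T$ is at most $W(T-S,Y_S)/w_*$, by Lemma \ref{Ulem}. Applying \eqref{R1} at that hitting time gives, on $\{S<T\}$,
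\begin{equation}\label{rough}
\bE\Big[\int_S^T\rho_{I^N_t}(T-t,Y_t)\,\dd t\ \Big|\ \cF_S\Big]\le\frac{W(T-S,Y_S)}{w_*}.
\end{equation}

Next let $e_n:=n^{-3}\log n$ and $\Lambda_n:=1+3/n-K_0/n^2$. Taylor expansion gives
\[
\Lambda_nn^{-2}-n^{-3}-(n-1)^{-2}=O(n^{-4}),\qquad
\Lambda_ne_n-e_{n-1}=n^{-4}+O(n^{-5}\log n).
\]
Fix an integer $n_1\ge\max(K_0,2)$ such that the second expression is at least $n^{-4}/2$ for $n>n_1$. Then fix $M>0$ so large that $c_n:=n^{-2}+Me_n$ satisfies
\begin{equation}\label{cn}
c_{n_1}\ge1/w_*,\qquad \Lambda_nc_n-n^{-3}\ge c_{n-1}\quad(n>n_1).
\end{equation}
For $2\le N\le n_1$ the theorem follows from \eqref{rough} with $S=0$.

Let $N>n_1$. While $n>n_1$ switches are left, use \eqref{Psi} with $\eta=w$, $\varepsilon=1/n$, $c=c_n$ and $K=K_0$. The state stays in the region of Lemma \ref{band}, so the time integral on the right of \eqref{ito} is nonpositive. Just before the next switch,
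\[
\Psi_{t-}=(c_n+Q(1))W=(\Lambda_nc_n-n^{-3})W.
\]
Just after it, $\Psi_t=c_{n-1}W$; for $n=n_1+1$ we take this as a definition. By \eqref{cn} the jump is nonpositive.

Let $S$ be the time of the $(N-n_1)$-th switch, with $S=T$ if that switch does not occur. Stopping \eqref{ito} at $S$ and using \eqref{term}, we get
\[
\bE\int_0^S\rho_{I^N_t}(T-t,Y_t)\,\dd t+\bE\big[c_{n_1}W(T-S,Y_S)\one_{\{S<T\}}\big]\le c_NW(T,y).
\]
By \eqref{rough} and \eqref{cn}, the second term bounds the loss after $S$. Hence $R(I^N)\le c_NW(T,y)$, which is the assertion.
\end{proof}

For comparison, we apply the same test functions to a budget in expectation.

\begin{proposition}\label{mean}
For each fixed $y\in\bR$,
\[
\lim_{N\to\infty}N^2\inf\{R(I):\ I\text{ right-continuous},\ \bE\nu(I)\le N\}=\frac{\overline W(T,y)^3}{27}.
\]
\end{proposition}
\begin{proof}
Take $\eta=1$, so that $H=1$, and write $A:=\overline W(T,y)$. Suppose that $\bE\nu(I)\le N$, and use the function of Lemma \ref{sub} with a fixed $\varepsilon$. By \eqref{sandwich} and \eqref{term}, each jump in \eqref{ito} is at least $-q(\varepsilon)$, and $\limsup_{t\uparrow T}\bE\Psi_t\le q(\varepsilon)$. Hence
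\[
R(I)\ge c(\varepsilon)A-q(\varepsilon)(N+1).
\]
For $\varepsilon=A/(3N)$ the right side is $(1+o(1))A^3/(27N^2)$.

For the converse, let $J^\varepsilon$ start in a mode with $d_i(y)=0$ and switch whenever $d_i(Y_t)=\varepsilon\gamma_1(T-t)$, where $i$ is its current mode. It switches finitely often on each $[0,t]$ with $t<T$. By Lemma \ref{noatom}, near $T$ it keeps a mode with $d_i(Y_t)=0$.

Use \eqref{Psi} with fixed parameters as in Lemma \ref{band}. Each jump in \eqref{ito} equals $-Q(1)$, and $\Psi_t\to0$ boundedly. Thus, provided $Q(1)>0$, the quantity $R(J^\varepsilon)+Q(1)\bE\nu(J^\varepsilon)$ is at most $cA$ for $K=K_0$, and at least $cA$ for $K=-K_0$. The choice $c=\varepsilon^2$, $K=K_0$ gives
\begin{equation}\label{lag}
R(J^\varepsilon)+(2-K_0\varepsilon)\varepsilon^3\,\bE\nu(J^\varepsilon)\le\varepsilon^2A.
\end{equation}
In particular $R(J^\varepsilon)\to0$ as $\varepsilon\downarrow0$. The choices $c=1$, $K=\pm K_0$ then give $3\varepsilon\,\bE\nu(J^\varepsilon)\to A$. So \eqref{lag} yields $R(J^\varepsilon)\le(\frac13+o(1))\varepsilon^2A$.

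Fix $\delta>0$ and take $\varepsilon=(1+\delta)A/(3N)$. For large $N$ the control $J^\varepsilon$ meets the constraint, and its loss is at most $((1+\delta)^2+o(1))A^3/(27N^2)$. Let $\delta\downarrow0$.
\end{proof}

\section{Exact solution for equal drifts}

In this section $\mu_1=\mu_2$, so that $\theta=\lambda=0$ and $w\equiv\kappa$. Then
\begin{equation}\label{v0}
v(\tau,y)=\begin{cases}(1+\beta)\,\Phi\big(y/(\sigma_1\sqrt\tau)\big),& y\le0,\\[2pt]
1-(1-\beta)\,\Phi\big(-y/(\sigma_2\sqrt\tau)\big),& y\ge0.\end{cases}
\end{equation}
Brownian scaling suggests square-root boundaries, as in Shepp \cite{Shepp}. Each boundary is found by optimizing a ratio, in the manner of Beibel and Lerche \cite{BL}. Throughout, $j:=3-i$. Let
\[
D(\xi):=(1+\beta)\Phi(\xi/\sigma_1)+(1-\beta)\Phi(-\xi/\sigma_2)-1
=\frac2\Sigma\int_0^\xi\big(\phi(u/\sigma_1)-\phi(u/\sigma_2)\big)\dd u.
\]
This function is odd and strictly increasing, with $D'(0)=0$ and $D(\infty)=\beta$. Define
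\begin{equation}\label{rec}
r_0^i:=\frac\beta2,\qquad
r_n^i:=\min_{\xi\ge0}\frac{D(\xi)+2r_{n-1}^j\Phi(-\xi/\sigma_j)}{2\Phi(\xi/\sigma_i)},\quad n\ge1.
\end{equation}
We use twice the fact that a nonzero linear combination of $\phi(\xi/\sigma_1)$ and $\phi(\xi/\sigma_2)$ has at most one positive zero.

\begin{lemma}\label{reclem}
For $n\ge1$ the minimum in \eqref{rec} is attained at a unique point $b_n^i\in(0,\infty)$, and $0<r_n^i<r_{n-1}^j\le\beta/2$.
\end{lemma}
\begin{proof}
Suppose inductively that $0<r_{n-1}^j\le\beta/2$. The ratio in \eqref{rec} is positive and tends to $\beta/2$ at infinity. At $0$ it equals $r_{n-1}^j$ and has a negative derivative. This gives a positive minimizer and the stated inequalities. Every minimizer satisfies
\begin{equation}\label{foc}
\frac{\phi(\xi/\sigma_1)-\phi(\xi/\sigma_2)}{\Sigma}=\frac{r_{n-1}^j}{\sigma_j}\phi(\xi/\sigma_j)+\frac{r_n^i}{\sigma_i}\phi(\xi/\sigma_i).
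\end{equation}
This equation fails at $\xi=0$, so it has at most one positive solution.
\end{proof}

Put $b_0^i:=\infty$ and
\[
\psi_n^i(\xi):=\begin{cases}2r_n^i\,\Phi(\xi/\sigma_i)-D(\max(\xi,0)),&\xi<b_n^i,\\[2pt]
2r_{n-1}^j\,\Phi(-\xi/\sigma_j),&\xi\ge b_n^i.\end{cases}
\]
In mode $i$ we use the coordinate $\xi_i$, where $\xi_1:=y/\sqrt\tau$ and $\xi_2:=-y/\sqrt\tau$. It is positive on the wrong side.

\begin{theorem}\label{exact}
Let $\mu_1=\mu_2$. For all $y\in\bR$ and $N\ge0$,
\[
\min_{I\in\cU_N}R(I)=\min\big\{\psi_N^1(y/\sqrt T),\ \psi_N^2(-y/\sqrt T)\big\}.
\]
An optimal control starts in a mode attaining the minimum on the right. In mode $i$ with $n\ge1$ switches left, it switches as soon as $d_i(Y_t)\ge b_n^i\sqrt{T-t}$. A switch due at time $0$ is made at once and counted. If $y=0$, then $r_N^i$ is the minimal loss among controls in $\cU_N$ with $I_0=i$.
\end{theorem}
\begin{proof}
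Let $\Psi_n^i(\tau,y):=\psi_n^i(\xi_i)$. By \eqref{rec} and \eqref{foc}, $\psi_n^i$ is $C^1$. It is bounded, has a bounded derivative, and vanishes at $\pm\infty$.

We first check the differential inequality. Where $\xi_i<b_n^i$, formula \eqref{v0} and the oddness of $D$ show that
\[
v-\Psi_n^1=(1+\beta-2r_n^1)\Phi(\xi_1/\sigma_1),\qquad
v-\Psi_n^2=1-(1-\beta+2r_n^2)\Phi(\xi_2/\sigma_2),
\]
respectively. Since $\cA_i\Phi(\xi_i/\sigma_i)=0$ and $\cA_iv=-\rho_i$, we get $\cA_i\Psi_n^i+\rho_i=0$ there. Where $\xi_i>b_n^i$, both $v$ and $\Psi_n^i$ are affine functions of $\Phi(-\xi_i/\sigma_j)$. Comparing their slopes gives
\[
\cA_1\Psi_n^1+\rho=\Big(1+\frac{2r_{n-1}^2}{1-\beta}\Big)\rho\ge0,\qquad
\cA_2\Psi_n^2+\rho=\Big(1-\frac{2r_{n-1}^1}{1+\beta}\Big)\rho\ge0.
\]

Next we show that, for $n\ge1$,
\begin{equation}\label{jump}
\psi_n^i(\xi)\le\psi_{n-1}^j(-\xi)\quad\text{for all }\xi\in\bR,\quad\text{with equality for }\xi\ge b_n^i.
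\end{equation}
For $\xi\ge0$ this follows from \eqref{rec} and the definition of $\psi_n^i$. For $\xi<0$ we use the claim that, for every $n\ge0$,
\begin{equation}\label{claim}
\psi_n^i(u)\ge2r_n^i\Phi(-u/\sigma_j),\qquad u\ge0.
\end{equation}
For $u\ge b_n^i$, the claim holds because $r_{n-1}^j>r_n^i$. On $[0,b_n^i)$ the difference of the two sides starts at $0$ with a positive derivative. Its derivative has at most one zero, and its limit at the right endpoint is nonnegative. This proves \eqref{claim}. Hence, for $\xi<0$,
\[
\psi_n^i(\xi)=2r_n^i\Phi(\xi/\sigma_i)\le2r_{n-1}^j\Phi(\xi/\sigma_i)\le\psi_{n-1}^j(-\xi).
\]

Now apply \eqref{ito}, using $\Psi_n^{I_t}$ when $n$ switches are left. The time integral on the right is nonnegative, and so are the jumps, by \eqref{jump}. By Lemma \ref{noatom}, $\Psi_t\to0$ boundedly. Hence $R(I)\ge\bE\Psi_N^{I_0}(T,y)$ for every $I\in\cU_N$. For the rule in the statement, started in either mode $i$, both terms vanish and the loss equals $\Psi_N^i(T,y)$. Finally, $\psi_N^i(0)=r_N^i$.
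\end{proof}

\begin{corollary}\label{beta}
Let $\mu_1=\mu_2$. As $n\to\infty$, for $i=1,2$,
\[
r_n^i\sim\frac{\kappa}{n^2},\qquad b_n^i\sim\frac{3\sigma_1\sigma_2}{\Sigma\,n}\sqrt{\frac\pi2}.
\]
If $y=0$ and $\nu_N$ is the number of switches made by the optimal control of Theorem \ref{exact}, then
\[
\lim_{N\to\infty}\bP(\nu_N\ge uN)=(1-u)^3\quad(0<u<1),\qquad \lim_{N\to\infty}\frac{\bE\nu_N}{N}=\frac14.
\]
\end{corollary}
\begin{proof}
At $y=0$, Theorems \ref{lower} and \ref{upper} hold for either initial mode, so $r_n^i\sim\kappa/n^2$. Dividing \eqref{foc} by $\phi(\xi/\sigma_1)$ shows first that $b_n^i\to0$, and then that
\[
\frac{(b_n^i)^2}{2\Sigma}\Big(\frac1{\sigma_2^2}-\frac1{\sigma_1^2}\Big)\sim\frac{\kappa}{n^2}\,\frac{\Sigma}{\sigma_1\sigma_2}.
\]
This is the stated formula for $b_n^i$.

Suppose that the control has just entered mode $i$ with $1\le n<N$ switches left. Then $\xi_i=-b_{n+1}^j$. Up to the next switch, $\Phi(\xi_i/\sigma_i)$ is a bounded martingale. By Lemma \ref{noatom} it tends to $0$ if that switch never occurs. So the next switch occurs with conditional probability
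\[
p_n=\frac{\Phi(-b_{n+1}^j/\sigma_i)}{\Phi(b_n^i/\sigma_i)},\qquad\text{and}\qquad
\log p_n=-(1+o(1))\frac{6\sigma_j}{\Sigma\,n}.
\]
The first switch has probability $p_N=1/(2\Phi(b_N^i/\sigma_i))\to1$. Since the modes alternate,
\[
\log\bP(\nu_N\ge uN)=\sum_{n=N-\lceil uN\rceil+1}^N\log p_n\to3\log(1-u).
\]
Integrating $\bP(\nu_N\ge uN)$ over $u\in(0,1)$ gives the limit of the mean.
\end{proof}

\section{Examples}

{\it Example} 6.1. Let $\mu_1=\mu_2$, and let $p:=2\Phi(-|z|/\sqrt T)$ be the probability that the unconstrained optimal process meets the switching line. By \eqref{Uconv} and \eqref{U0},
\[
W(T,y)=\kappa p,\qquad \overline W(T,y)=\kappa^{1/3}p.
\]
The minimal loss is asymptotic to $\kappa p/N^2$ under a budget on each path, and to $\kappa p^3/(27N^2)$ under a budget in expectation. Their ratio tends to $27/p^2$. This is $27$ on the switching line and larger elsewhere.

\medskip
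\noindent{\it Example} 6.2. Let $\mu_1=\mu_2=0$, $\sigma_1=2$, $\sigma_2=1$ and $x=a$. Then $V=2/3$, $V_0=1/2$ and
\[
V_N=\frac23-\frac{\pi}{6N^2}+O\Big(\frac{\log N}{N^3}\Big).
\]
With $n$ switches left, the rule \eqref{rule} tolerates a distance $\sqrt{2\pi(T-t)}/n$ on the wrong side. Under a budget in expectation, the constant $\pi/6$ is replaced by $\pi/162$.

\medskip
\noindent{\it Example} 6.3. Let the drifts be arbitrary and $y=0$. We have $G'(0)=-\sqrt{\pi/2}$, and differentiating \eqref{Feq} gives $F'(0)=\frac2\pi\big(G'(0)+\frac23F'(0)\big)$. Hence, as $T\downarrow0$,
\[
W(T,0)=\kappa\Big(1-\frac{3\sqrt{2\pi}}{3\pi-4}\,\frac{\mu_1-\mu_2}{\sigma_1+\sigma_2}\sqrt T+o(\sqrt T)\Big).
\]
In particular, the leading constant does not vanish for short horizons. Its limit $\kappa=\frac{9\pi}{16}\beta(1-\beta^2)$ is largest when $\sigma_1/\sigma_2=2+\sqrt3$, where it equals $\sqrt3\pi/8$.

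\section{The control problem}

We return to the system \eqref{state}. Recall that $V(x)$ is the supremum of $\bP(X_T\ge a)$ over all controls, and that $V_N(x)$ is the supremum over $\cU_N$.

\begin{theorem}\label{final}
Let $\sigma_1>\sigma_2>0$, $\mu_1,\mu_2,a\in\bR$ and $T>0$. Let $\alpha$, $F$ and $w$ be given by \eqref{par}, \eqref{Feq} and \eqref{w}. For $x\in\bR$ put $y=x-a-\alpha T$ and
\[
W=\begin{cases}w(T),&y=0,\\[2pt] \int_0^Th(t,y)\,w(T-t)\,\dd t,&y\ne0.\end{cases}
\]
There is a constant $C$, depending only on $\mu_1,\mu_2,\sigma_1,\sigma_2,T$, such that \eqref{main} holds for all $x\in\bR$ and $N\ge2$. In particular,
\[
\lim_{N\to\infty}N^2\big(V(x)-V_N(x)\big)=W>0.
\]
The following control has a loss within the upper bound of \eqref{main}. It starts in mode $1$ if $y\le0$, and in mode $2$ otherwise. With $n\ge1$ switches left, it leaves mode $1$ when $X_t$ rises to $a+\alpha(T-t)+\delta_n(t)$, and leaves mode $2$ when $X_t$ falls to $a+\alpha(T-t)-\delta_n(t)$, where
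\[
\delta_n(t)=\frac{3\sigma_1\sigma_2}{(\sigma_1+\sigma_2)\,n}\sqrt{\frac{\pi(T-t)}{2}}\;
F\Big(\frac{\mu_1-\mu_2}{\sigma_1+\sigma_2}\sqrt{T-t}\Big)^{1/3}.
\]
If $\mu_1=\mu_2$, then for every $N\ge0$ the control of Theorem \ref{exact} is optimal in $\cU_N$, and
\[
V_N(x)=V(x)-\min\big\{\psi_N^1(y/\sqrt T),\ \psi_N^2(-y/\sqrt T)\big\}.
\]
\end{theorem}
\begin{proof}
By Proposition \ref{loss}, $V(x)-V_N(x)=\inf_{I\in\cU_N}R(I)$. By Lemma \ref{Ulem}, the number $W$ equals $W(T,y)$. By \eqref{gamma}, $\delta_n(t)=\gamma_w(T-t)/n$, so the control described is $I^N$. The assertions now follow from Theorems \ref{lower}, \ref{upper} and \ref{exact}.
\end{proof}

\begin{remark}
For the foraging model, Theorem \ref{final} shows that no bounded number of diet changes achieves the survival probability of \cite{CWZ}. To come within $\epsilon$ of it, the forager must be allowed $(1+o(1))\sqrt{W/\epsilon}$ changes as $\epsilon\downarrow0$, and this many suffice. For equal drifts and a start on the switching line, Corollary \ref{beta} shows that asymptotically three quarters of this allowance remains unused on average. For unequal drifts we have not determined an exactly optimal control for finite $N$, and we do not claim that the logarithm in the error term is necessary.
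\end{remark}

\end{document}
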